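# Online Forests under Trimmed Error from Huber Aggregation and Testing by Betting

Claude

*Autonomous unpublished manuscript*

## Abstract

Online regression forests have been evaluated by trimmed absolute error, in which each method discards its own largest errors, yet their regret guarantees do not cover this metric. We ask how many errors a forest must discard to match the best tree that discards $k$. We show that the answer is $2k$, up to lower-order terms. A deterministic weighted Huber estimate of the tree predictions attains this for all $k$ simultaneously, on arbitrary unbounded streams, and against changing mixtures of trees. The optimal factor depends on how the forest aggregates. It is exactly 2 when the forest averages the trees after seeing their predictions, and exactly 3 when it must select one of them. No finite factor is possible when weights are chosen from past rounds alone, as in existing regret-based forests. If $k$ is known in advance, such weights have optimal factor $N$, the number of trees, and every rule needs a factor of at least $3/2$ as the pool grows.

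## 1 Introduction

On heavy-tailed regression streams, a few rounds can dominate the mean absolute error (MAE). Amoukou et al. [2026] score their Online Random Forest (ORF) by *tail-robust MAE*, which drops the largest 0.1% of each run's errors. Their dynamic-regret theory concerns bounded additive losses. They note that trimming is not an online loss and treat their regression comparisons as empirical.

Trimming is difficult for an online learner because the forest and each tree discard *different* rounds, which are known only at the end. A tree with rare, enormous errors may be the best under the trimmed metric and the worst under MAE. A forest that follows several such trees in turn can inherit the outliers of all of them.

We measure this difficulty by the number of errors that the forest must discard. For weights learned from past losses, the outliers do accumulate across trees. A forest that also looks at the current predictions needs only twice the allowance of a single tree. We construct such a forest with *testing by betting*: bettors wager that a tree beats the forest at a given error scale, and the forest predicts so that their total wealth cannot grow.

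## 2 Related works and contributions

**Outliers in online learning.** The closest work is van Erven et al. [2021]. Given $k$, they bound regret on every set $S$ that omits at most $k$ rounds by $O(DG(S)(\sqrt T+k))$. Here $D$ is the domain diameter and $G(S)$ is the largest gradient norm on $S$. They also prove that the term linear in $k$ is necessary. For a forest, this bound is linear in $T$ at any fixed trimming fraction, and $G(S)$ depends on the predictions of all trees. We avoid both effects by letting the forest discard more rounds, of its own choice. Enlarged outlier budgets are familiar in offline clustering [Charikar et al., 2001].

Other work treats untrimmed unbounded losses, through their observed range [V'yugin and Trunov, 2018] or under moment conditions [Moulin et al., 2025, Shibukawa and Ito, 2026].

**Several losses at once.** One forecast can compete under many proper losses [Chernov and Vovk, 2009, Kim et al., 2026, Liu et al., 2026], or under many losses after loss-specific post-processing [Gopalan et al., 2022]. We need a single point forecast for absolute losses capped at every scale. These losses are nonconvex and have conflicting minimizers.

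**Factors two and three.** In binary prediction, a deterministic learner needs about $2k$ mistakes against an expert that makes $k$ [Littlestone and Warmuth, 1994, Cesa-Bianchi et al., 1996]. Theorem 5.3(a) below is that classical lower bound. Our upper bound keeps the factor 2 for real-valued errors of unknown scale while also matching the loss on the retained rounds. A separation between factors 2 and 3 for improper and proper learners appears in density estimation [Bousquet et al., 2019]. There the factor multiplies the approximation error; here it multiplies the number of discarded rounds.

**Our contribution.** To our knowledge, the following results are new.

1. **A guarantee for trimmed error.** One deterministic rule matches every tree at every trimming level by discarding $2k+\widetilde O(\sqrt T)$ errors, without boundedness or moment assumptions (Theorem 5.1).
2. **Optimal factors.** Averaging, selection, and weighting from past rounds have optimal factors $2$, $3$, and $\infty$ (Theorem 5.2). With known $k$, the last becomes $N$ (Theorem 5.3).
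3. **Dependence on scale.** The guarantee depends doubly logarithmically on the scale of the benchmark, and this dependence cannot be removed for deterministic rules (Proposition 5.4).

Our wealth process uses standard tools: Prod updates with a prior on rates [Cesa-Bianchi et al., 2007, Koolen and van Erven, 2015], Fixed Share [Herbster and Warmuth, 1998], sleeping experts [Freund et al., 1997], and defensive forecasting [Blackwell, 1956, Vovk et al., 2005]. The new step is a pair of inequalities, Lemmas B.1 and B.2, that let one forecast defend against all scales together.

## 3 A framework for trimmed evaluation

We use the reusable slots of Amoukou et al. [2026]. There are $N$ slots and a horizon $T\ge2$. On round $t$:

1. **Expert pool.** A nonempty set $\mathcal A_t\subseteq[N]$ of slots is available, with predictions $p_{t,i}\in\mathbb R^d$.
2. **Ensemble prediction.** The forest outputs $\widehat y_t$.
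3. **Loss feedback.** The outcome $y_t$ gives Euclidean errors $l_{t,i}=\|p_{t,i}-y_t\|$ and $\widehat l_t=\|\widehat y_t-y_t\|$.

Scalar regression is $d=1$. Trees may be trained and replaced in any way. Availability, predictions, and outcomes may be arbitrary functions of earlier forecasts.

**Trimmed loss.** For $x\in[0,\infty)^T$ and $m\ge0$, define

$$\operatorname{Trim}_m(x)=\min_{S\subseteq[T]:\,|S|\le m}\ \sum_{t\notin S}x_t .$$

Tail-robust MAE is this sum divided by the number of retained rounds. We write $\widehat l$ and $l_i$ for the error sequences of the forest and of slot $i$.

**A changing benchmark.** Let $u_t$ be a probability vector supported on $\mathcal A_t$, and put $P_T(u)=\frac12\sum_{t=2}^T\|u_t-u_{t-1}\|_1$. The benchmark may discard total weight $k$:

$$L_k(u)=\min\Big\{\sum_{t,i}(u_{t,i}-v_{t,i})\,l_{t,i}\ :\ 0\le v_{t,i}\le u_{t,i},\ \sum_{t,i}v_{t,i}\le k\Big\}.$$

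At $k=0$, this is the weighted individual loss used in ORF's dynamic-regret guarantee. For integer $k$ and a single slot $i$, it equals $\operatorname{Trim}_k(l_i)$.

**Three kinds of aggregation.** All three kinds may be randomized.

- An *unrestricted* rule sees the current predictions and outputs any point.
- A *selector* sees them and outputs one of them.
- A *precommitted* rule outputs $\sum_iw_{t,i}p_{t,i}$, where the probability vector $w_t$ is chosen before the current predictions are seen.

Hedge and the weighters of ORF are precommitted.

## 4 Aggregation by betting on capped errors

Trimmed loss is the maximum over $\theta$ of the loss capped at $\theta$, minus $\theta$ for each discarded round (Lemma A.1). The maximizing cap is unknown, so we bet at every scale.

### 4.1 Wealth accounts

Fix a factor $c\in\{2,3\}$ and a resolution $\gamma\in(0,1]$. Put $H=\lceil\log_2T\rceil$. For $j\in\mathbb Z$ and $h\in[H]$, define

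$$\theta_j=e^{\gamma j},\qquad \eta_h=2^{-h},\qquad \pi_j=\frac12\Big(\frac1{1+\gamma|j|}-\frac1{1+\gamma(|j|+1)}\Big).$$

Account $(i,j,h)$ starts with wealth $W_1(i,j,h)=\pi_j/(NH)$. For forecast $z$ and outcome $y$, its payoff is

$$X_{t,i,j}(z,y)=\frac{\min\{\|z-y\|,\theta_j\}-\min\{\|p_{t,i}-y\|,c\theta_j\}}{c\theta_j}\in[-1,\tfrac12]$$

if $i\in\mathcal A_t$, and zero otherwise. Thus the tree's cap is $c$ times the forest's. After the outcome, the accounts are updated and share wealth across slots:

$$\begin{aligned}\widetilde W_t(i,j,h)&=W_t(i,j,h)\big(1+\eta_hX_{t,i,j}(\widehat y_t,y_t)\big),\\ W_{t+1}(i,j,h)&=\Big(1-\frac1T\Big)\widetilde W_t(i,j,h)+\frac1{NT}\sum_{i'}\widetilde W_t(i',j,h).\end{aligned}\tag{1}$$

Total wealth $Z_t=\sum_{i,j,h}W_t(i,j,h)$ satisfies $Z_1\le1$ and

$$Z_{t+1}=Z_t+F_t(\widehat y_t,y_t),\qquad F_t(z,y)=\sum_{i,j,h}W_t(i,j,h)\,\eta_hX_{t,i,j}(z,y).$$

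### 4.2 Two forecasting rules

**Huber aggregation ($c=2$).** Let $\varphi_\theta(r)=r^2/2$ for $r\le\theta$ and $\varphi_\theta(r)=\theta r-\theta^2/2$ otherwise [Huber, 1964]. Predict

$$\widehat y_t\in\arg\min_z\ \sum_{i\in\mathcal A_t}\sum_{j,h}\frac{W_t(i,j,h)\,\eta_h}{\theta_j}\,\varphi_{\theta_j}(\|z-p_{t,i}\|).\tag{2}$$

**Randomized selection ($c=3$).** Choose a distribution $q_t$ on $\mathcal A_t$ such that

$$\sum_iq_{t,i}F_t(p_{t,i},y)\le0\quad\text{for every }y,\tag{3}$$

and output $p_{t,i}$ with probability $q_{t,i}$. This rule is defined in any metric space.

**Proposition 4.1 (Wealth control).** *With $c=2$, a minimizer in (2) exists. Every minimizer is a convex combination of the available predictions and satisfies $F_t(\widehat y_t,y)\le0$ for all $y$. With $c=3$, a distribution satisfying (3) exists in every metric space.*

**Practical instantiation.** Suppose that the benchmark values $L$ in Theorem 5.1 are only needed in $[L_{\min},L_{\max}]$. It then suffices to keep the caps in $[L_{\min}/T,\,11L_{\max}]$, with the same proof. This leaves $O(N\gamma^{-1}\log T\,\log(TL_{\max}/L_{\min}))$ accounts and imposes no bound on the data. For $d=1$, the derivative of (2) is monotone and piecewise linear, so sorting its breakpoints gives the forecast.

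## 5 Theoretical guarantees

### 5.1 Guarantee at every trimming level

For $L>0$ and $\delta\in(0,1]$, put

$$C=P_T(u)\ln(NT)+\ln\frac{2eNH}{\gamma\delta}+2\ln\big(5+\ln T+|\ln L|\big).$$

**Theorem 5.1 (Trimmed-error guarantee).** *The following holds on every stream for Huber aggregation, with $c=2$ and $\delta=1$. It holds with probability at least $1-\delta$ for randomized selection in any metric space, with $c=3$. Simultaneously for every $u$, $k\ge0$, $L>0$ with $L_k(u)\le L$, $\varepsilon\in(0,1]$, and integer $m$,*

$$m\ge ce^{\gamma}\big(k+3\sqrt{TC}\big)\quad\Longrightarrow\quad\operatorname{Trim}_m(\widehat l\,)\le L,\tag{4}$$

$$m\ge ce^{\gamma}\big((1+\varepsilon)k+6C/\varepsilon\big)\quad\Longrightarrow\quad\operatorname{Trim}_m(\widehat l\,)\le(1+\varepsilon)L.\tag{5}$$

**Interpretation.** With $\gamma=1/T$ and $k\le T$, Huber aggregation matches the benchmark after discarding $2k+O(\sqrt{TC})$ errors. The entire cost of learning is paid in discarded rounds. The sizes of the outliers and the errors of the other trees do not enter the bound. If a tree discards 0.1% of its errors and $C=o(T)$, the forest matches its retained loss by discarding $0.2\%+o(1)$. Bound (5) replaces $\sqrt{TC}$ by $C/\varepsilon$, at the price of a factor $1+\varepsilon$.

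Any existing aggregate can occupy an extra slot. The same forest then also competes with the median of the trees, their mean, and ORF itself (proof in Appendix C).

### 5.2 Optimal factors

For lower bounds, we use scalar streams that are fixed in advance, have all slots available, and have predictions and outcomes in $[0,1]$. With the supremum taken over these streams, define

$$R_T(c,k)=\sup\Big\{\mathbb E\operatorname{Trim}_{ck}(\widehat l\,)-\min_i\operatorname{Trim}_k(l_i)\Big\}.$$

A rule, which may depend on $T$, has *trimming factor* $c$ if $\max_{k\in\{0,\dots,T\}}R_T(c,k)=o(T)$.

**Theorem 5.2 (Averaging, selection, and precommitment).** *Fix $N\ge2$.*

*(a) The smallest trimming factor of an unrestricted rule is $2$.*

*(b) The smallest trimming factor of a selector is $3$.*

*(c) No precommitted rule has a finite trimming factor.*

The lower bounds use two trees and i.i.d. rounds from a known distribution. Randomization therefore does not remove the factor 2, although it does for binary mistake bounds. The choice of absolute error also matters: under squared error, no rule has a finite factor (proofs in Appendix D).

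### 5.3 A known trimming level

A rule designed for one value of $k$ faces an easier task.

**Theorem 5.3 (Known $k$).** *Let $k=\lfloor\tau T\rfloor$ be known to the rule. The lower bounds below hold as $T\to\infty$, for every fixed $\tau>0$ that is sufficiently small in terms of $c$ and $N$.*

*(a) If $c<2$ and $N\ge2$, every deterministic rule has $R_T(c,k)=\Omega(k)$.*

*(b) If $c<3/2$ and $N$ is large enough in terms of $c$, every rule has $R_T(c,k)=\Omega(k)$.*

*(c) If $c<N$, every precommitted rule has $R_T(c,k)=\Omega(k)$. For every $k$, some randomized precommitted rule has $R_T(N,k)\le\sqrt{(T/2)\ln N}$.*

Part (b) rules out a general no-regret guarantee when the forest and the trees are trimmed equally. Part (c) gives the exact cost of precommitment: with 100 trees the factor is 100, compared with 2 for Huber aggregation (proofs in Appendix E).

### 5.4 Dependence on the scale

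The quantity $C$ grows as $\ln\ln L$. Such a term remains necessary even if the trimming allowance and the loss are both inflated by arbitrary constants.

**Proposition 5.4 (Cost of an unknown scale).** *Fix $c\ge0$, $\rho\ge1$, and an integer $n\in[T]$, and put $Q=5\rho$. Suppose that a deterministic rule for two trees guarantees, on every real-valued stream,*

$$\min_i\operatorname{Trim}_k(l_i)\le L\quad\Longrightarrow\quad\operatorname{Trim}_{ck+r}(\widehat l\,)\le\rho L$$

*for all integers $k\ge0$ and all $L\in[1,Q^{2^n}]$. Then $r\ge n/(c+1)$.*

Thus (5) has the correct order in $L$ (proof in Appendix F).

## 6 Conclusion

We determined how much extra trimming an online forest needs to match its best tree at every trimming level. The optimal factor is 2 for averaging and 3 for selection, while weights chosen from past rounds admit no finite factor.

For randomized unrestricted rules with known $k$ and large pools, we only locate the optimal factor in $[3/2,2]$. Our lower bounds treat trees as arbitrary experts, and we report no experiments. The constants are not tuned, and the terms involving $C$ dominate $2k$ on short streams.

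## References

S. I. Amoukou, S. Mishra, and M. Veloso. Adaptive random forests from online learning and testing by betting. In *NeurIPS*, 2026.

D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6, 1956.

A. Blum and C. Burch. On-line learning and the metrical task system problem. *Machine Learning*, 39, 2000.

O. Bousquet, D. Kane, and S. Moran. The optimal approximation factor in density estimation. In *COLT*, 2019.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

N. Cesa-Bianchi, Y. Freund, D. P. Helmbold, and M. K. Warmuth. On-line prediction and conversion strategies. *Machine Learning*, 25, 1996.

N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007.

M. Charikar, S. Khuller, D. M. Mount, and G. Narasimhan. Algorithms for facility location problems with outliers. In *SODA*, 2001.

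A. Chernov and V. Vovk. Prediction with expert evaluators' advice. In *ALT*, 2009.

Y. Freund, R. E. Schapire, Y. Singer, and M. K. Warmuth. Using and combining predictors that specialize. In *STOC*, 1997.

P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan, and U. Wieder. Omnipredictors. In *ITCS*, 2022.

M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32, 1998.

P. J. Huber. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 35, 1964.

H. Kim, I. Gibbs, M. W. Mahoney, and R. J. Tibshirani. Online quantile omniprediction for proper losses. arXiv:2610.21342, 2026.

W. M. Koolen and T. van Erven. Second-order quantile methods for experts and combinatorial games. In *COLT*, 2015.

N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108, 1994.

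J. Liu, H. Luo, and L. J. Ratliff. Omniprediction for all mixable proper losses and beyond. arXiv:2610.41023, 2026.

A. Moulin, E. Esposito, and D. van der Hoeven. When lower-order terms dominate: Adaptive expert algorithms for heavy-tailed losses. In *NeurIPS*, 2025.

W. Ogryczak and A. Tamir. Minimizing the sum of the $k$ largest functions in linear time. *Information Processing Letters*, 85, 2003.

Y. Shibukawa and S. Ito. Prediction with expert advice under heavy-tailed losses. arXiv:2610.14904, 2026.

T. van Erven, S. Sachs, W. M. Koolen, and W. Kotłowski. Robust online convex optimization in the presence of outliers. In *COLT*, 2021.

V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. In *AISTATS*, 2005.

V. V'yugin and V. Trunov. Online aggregation of unbounded losses using shifting experts with confidence. arXiv:1808.00741, 2018.

## A Trimming preliminaries

As a minimum of partial sums, $\operatorname{Trim}_m$ is 1-Lipschitz in the $\ell_1$ norm. For integer $m$, counting the retained entries above each level gives

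$$\operatorname{Trim}_m(x)=\int_0^\infty\big(\#\{t:x_t>v\}-m\big)_+\,dv.\tag{6}$$

Part (a) of the next lemma is the standard variational formula for the sum of the largest entries [Ogryczak and Tamir, 2003].

**Lemma A.1 (Caps and trimming).** *Let $x\in[0,\infty)^T$.*

*(a) For all $m,\theta\ge0$, we have $\operatorname{Trim}_m(x)\ge\sum_t\min\{x_t,\theta\}-m\theta$. Equality holds if $m<T$ is an integer and $\theta$ is the $(m+1)$-th largest entry.*

*(b) Let $m\ge0$ be an integer and $M>0$. If $\sum_t\min\{x_t,\theta\}\le M+m\theta$ for every $\theta\in[M/T,2M]$, then $\operatorname{Trim}_m(x)\le M$.*

*Proof.* For (a), a discarded entry contributes at most $\theta$ to the capped sum, and a retained entry contributes at most its value. Both bounds are tight at the stated $\theta$.

For (b), assume $m<T$ and let $\theta^\star$ be the $(m+1)$-th largest entry. If $\theta^\star<M/T$, then $\operatorname{Trim}_m(x)\le T\theta^\star<M$. If $\theta^\star>2M$, the capped sum at $\theta=2M$ is at least $(m+1)\theta>M+m\theta$, a contradiction. Otherwise, apply the equality in (a) at $\theta^\star$. □

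In the lower bounds, a *zero round* has all predictions and the outcome equal to zero. Any bound on $R_T$ also applies in expectation to random streams drawn independently of the rule.

## B Wealth control

Write $\operatorname{clip}_\theta(v)=v\min\{1,\theta/\|v\|\}$, with $\operatorname{clip}_\theta(0)=0$.

**Lemma B.1 (Euclidean cap comparison).** *Let $z,p,y\in\mathbb R^d$ and $\theta>0$. Put $g=(y-z)/\|y-z\|$, with $g=0$ if $y=z$. Then*

$$\min\{\|z-y\|,\theta\}-\min\{\|p-y\|,2\theta\}\le\langle g,\operatorname{clip}_\theta(p-z)\rangle.$$

*Proof.* Put $a=\|z-y\|$, $b=\|p-y\|$, and $D=\|p-z\|$. If $a=0$ or $D=0$, the left side is nonpositive and the right side is zero. Otherwise, let $s=\langle g,p-z\rangle/D\in[-1,1]$. We must show

$$\min\{b,2\theta\}\ge\min\{a,\theta\}-s\min\{D,\theta\}.$$

The right side is at most $2\theta$, so it suffices to bound it by $b$.

If $s\le0$ or $D\le\theta$, then

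$$b\ge\langle g,y-p\rangle=a-sD\ge\min\{a,\theta\}-s\min\{D,\theta\}.$$

If $s>0$ and $D>\theta$, then $b$ is at least the distance from $y$ to the line through $z$ and $p$. Hence

$$b\ge a\sqrt{1-s^2}\ge\min\{a,\theta\}(1-s)\ge\min\{a,\theta\}-s\theta.\qquad□$$

**Lemma B.2 (Metric cap comparison).** *For points $z,p$ of a metric space and $\theta>0$, there is $\lambda>0$ such that, for every $y$,*

$$\min\{\operatorname{dist}(z,y),\theta\}-\min\{\operatorname{dist}(p,y),3\theta\}\le\lambda\big(\operatorname{dist}(z,y)-\operatorname{dist}(p,y)\big).$$

*Proof.* Define the distances $a,b,D$ as above, so that $|a-b|\le D\le a+b$.

If $D\le2\theta$, take $\lambda=1$. The claim becomes $(b-3\theta)_+\le(a-\theta)_+$, which follows from $b\le a+2\theta$.

If $D>2\theta$, take $\lambda=\theta/D<1/2$. When $b\ge2\theta$, the left side is at most $-\theta=-\lambda D\le\lambda(a-b)$. When $b<2\theta$, it is at most $\theta-b\le\lambda(D-2b)\le\lambda(a-b)$. □

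*Proof of Proposition 4.1.* All accounts have positive wealth, since every multiplier in (1) is at least $1/2$. The summand in (2) is at most $W_t(i,j,h)\|z-p_{t,i}\|$, and its gradient has norm at most $W_t(i,j,h)$. The series and its gradient therefore converge locally uniformly. The objective is continuously differentiable and coercive, so it has a minimizer.

Projecting an exterior point onto the convex hull of the available predictions strictly decreases every distance in (2). Every minimizer therefore lies in that hull. Its first-order condition is

$$\sum_{i\in\mathcal A_t}\sum_{j,h}\frac{W_t(i,j,h)\eta_h}{\theta_j}\operatorname{clip}_{\theta_j}(p_{t,i}-\widehat y_t)=0.$$

Apply Lemma B.1 to each term of $F_t(\widehat y_t,y)$. The vector $g$ does not depend on $(i,j,h)$, so the upper bounds sum to zero.

For selection, fix a finite set $Y$ of outcomes and a distribution $\nu$ on $Y$. Let $z$ minimize $\mathbb E_\nu\operatorname{dist}(z,y)$ among the available predictions. Lemma B.2 gives $\mathbb E_\nu X_{t,i,j}(z,y)\le0$ for all $i,j$, and hence $\mathbb E_\nu F_t(z,y)\le0$. Since $\nu$ was arbitrary, von Neumann's minimax theorem gives a distribution satisfying (3) for all $y\in Y$.

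Each outcome thus defines a closed subset of the simplex, and any finitely many of these subsets intersect. By compactness, all of them intersect. □

## C Proof of the trimmed-error guarantee

*Proof of Theorem 5.1.* We first turn the wealth bound into a comparison of capped losses, and then apply Lemma A.1.

By Proposition 4.1, Huber aggregation has $Z_{T+1}\le1$. Selection has $\mathbb EZ_{T+1}\le1$, so $Z_{T+1}\le1/\delta$ with probability at least $1-\delta$. Fix a realization with $Z_{T+1}\le1/\delta$. The remaining argument holds on this realization for all $u,k,L,\varepsilon,m$.

**One slot sequence.** Consider available slots $i_1,\dots,i_T$ with $S$ changes. Fix $j,h$ and write $\eta=\eta_h$ and $X_t=X_{t,i_t,j}(\widehat y_t,y_t)$. Expand (1) and keep only this sequence. Since $(1-1/T)^{T-1}\ge1/e$,

$$\frac1\delta\ge\frac{\pi_j}{eNH}\,(NT)^{-S}\prod_{t=1}^T(1+\eta X_t).$$

We have $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, and $1/\pi_j\le(2/\gamma)(2+|\ln\theta_j|)^2$. Therefore

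$$\eta\sum_tX_t-\eta^2\sum_tX_t^2\le S\ln(NT)+\ln\frac{2eNH}{\gamma\delta}+2\ln(2+|\ln\theta_j|).\tag{7}$$

**Mixtures.** Draw an auxiliary Markov sequence with $i_t\sim u_t$, coupling consecutive marginals maximally, as in Blum and Burch [2000]. Its expected number of changes is $P_T(u)$. Write $X_t=a_t-b_t$, where

$$a_t=\frac{\min\{\widehat l_t,\theta_j\}}{c\theta_j}\in[0,\tfrac12],\qquad b_t=\frac{\min\{l_{t,i_t},c\theta_j\}}{c\theta_j}\in[0,1].$$

Then $X_t^2\le1$ and $X_t^2\le a_t^2+b_t^2\le a_t/2+b_t$. Put $A=\sum_ta_t$ and $B=\mathbb E\sum_tb_t$, with the expectation over the auxiliary sequence.

For $\theta_j\in[L/T,4eL]$, we have $2+|\ln\theta_j|\le5+\ln T+|\ln L|$. Averaging (7) gives the first inequality in

$$A-B\le\frac C\eta+\eta\min\Big\{T,\ \frac A2+B\Big\},\qquad B\le\frac L{c\theta_j}+k.\tag{8}$$

For the second, take $v$ attaining $L_k(u)$. Bound the capped error by $c\theta_j$ on the weight $v$, and by the error itself on the weight $u-v$.

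**Choice of rate.** We may assume $m<T$, since otherwise the trimmed loss is zero. Note that $C\ge1$. For every $x\in[1/T,1/2]$, some rate $\eta_h$ lies in $(x/2,x]$.

Under the hypothesis of (4), $x=\sqrt{C/T}$ belongs to this range. The corresponding rate in (8) gives $A\le B+3\sqrt{TC}$.

Under the hypothesis of (5), $x=\varepsilon/2$ belongs to this range. The corresponding rate has $1-\eta/2\ge3/4$, so

$$A\le\frac{(1+\eta)B+C/\eta}{1-\eta/2}\le(1+2\eta)B+\frac{4C}{3\eta}\le(1+\varepsilon)B+\frac{6C}\varepsilon.$$

**From caps to trimming.** Put $M=L$ for (4) and $M=(1+\varepsilon)L$ for (5). In both cases, the bounds on $A$ and $B$ give

$$\sum_t\min\{\widehat l_t,\theta_j\}=c\theta_jA\le M+e^{-\gamma}m\theta_j\qquad\text{for all }\theta_j\in[L/T,4eL].$$

Given $\theta\in[M/T,2M]$, choose $\theta_j\in[\theta,e^\gamma\theta)$. This cap lies in $[L/T,4eL]$, so $\sum_t\min\{\widehat l_t,\theta\}\le M+m\theta$. Lemma A.1(b) completes the proof. □

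## D Optimal factors

*Proof of Theorem 5.2.* **Upper bounds.** Use $\gamma=1/T$, and $\delta=1/T$ for selection. Apply (4) to the best tree $i$, with $L=\max\{1,\operatorname{Trim}_k(l_i)\}\in[1,T]$. It suffices to take $m=ck+O(\sqrt{T\ln(NT)})$. Both rules predict in $[0,1]$, so restoring the extra discarded errors costs at most $m-ck$. The failure event costs at most one in expectation. Thus $R_T(c,k)=O(\sqrt{T\ln(NT)})$ uniformly in $k$.

**A common reduction.** We use i.i.d. rounds and two trees; any further trees copy tree 2. In each construction, every rule of the relevant kind satisfies

$$\mathbb E[\widehat l_t-l_{t,1}]\ge\kappa\,\mathbb E|\widehat l_t-l_{t,1}|\tag{9}$$

for a constant $\kappa>0$. Suppose that the rule has trimming factor $c$. Its guarantee at $k=0$, together with (9), gives $\mathbb E\|\widehat l-l_1\|_1=o(T)$. Its guarantee at $k=\lfloor\tau T\rfloor$ and the Lipschitz property then give

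$$\mathbb E\operatorname{Trim}_{ck}(l_1)\le\mathbb E\operatorname{Trim}_k(l_2)+o(T).\tag{10}$$

We evaluate both sides by the law of large numbers.

**Unrestricted rules.** Fix $\beta\in(0,1/2)$. Tree 1 predicts $1/2$ and tree 2 predicts $0$. The outcome is $0$, $1/2$, or $1$, with probabilities $1/2-\beta$, $2\beta$, and $1/2-\beta$. Every forecast $x$ satisfies

$$\mathbb E|x-y|-\mathbb E|\tfrac12-y|=(\tfrac12-\beta)(|x|+|x-1|-1)+2\beta|x-\tfrac12|\ge2\beta|x-\tfrac12|.$$

The triangle inequality gives (9) with $\kappa=2\beta$. Take $\tau=1/2+\beta$. The right side of (10) is $o(T)$, and the left side is $\frac T2(1-2\beta-c\tau)_++o(T)$. Hence $c\ge(1-2\beta)/(1/2+\beta)$. Letting $\beta\downarrow0$ gives $c\ge2$.

**Selectors.** We work in $[-1,2]$. An affine map to $[0,1]$ divides all errors by three. Fix $0<\sigma<2\tau<1$. Tree 1 predicts $0$ and tree 2 predicts $2-\sigma$. The outcome is $-1$ with probability $\tau$ and $1$ otherwise.

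Tree 1 always has error one. Tree 2 has error $3-\sigma$ or $1-\sigma$, with mean $1+2\tau-\sigma$. The two errors differ by at most two, so (9) holds with $\kappa=(2\tau-\sigma)/2$. Inequality (10) gives

$$1-c\tau\le(1-\tau)(1-\sigma),\qquad\text{that is,}\qquad c\ge1+\frac{\sigma(1-\tau)}\tau.$$

Letting $\sigma\uparrow2\tau$ and then $\tau\downarrow0$ gives $c\ge3$.

**Precommitted rules.** Fix $\tau\in(0,1)$. All outcomes are zero. Tree 1 predicts $\tau/2$. Tree 2 predicts $1$ with probability $\tau$ and $0$ otherwise. If $w$ is the total weight on tree 2 and its copies, then $\widehat l_t-l_{t,1}=w(p_{t,2}-\tau/2)$. Since $w$ is independent of $p_{t,2}$, (9) holds with $\kappa=\tau/2$. Inequality (10) gives $(1-c\tau)_+\tau/2\le0$. Thus $c\ge1/\tau$ for every $\tau$. □

**Squared error.** Fix $\tau\in(0,1/2)$. Let $y$ be Bernoulli($\tau$), and let the trees predict $\tau$ and $0$. We may assume that forecasts lie in $[0,1]$, since clipping reduces every error.

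The excess squared loss of a forecast $x$ over tree 1 is $(x-\tau)^2$. A guarantee at $k=0$ and Cauchy–Schwarz therefore give $\sum_t\mathbb E|\widehat y_t-\tau|=o(T)$, so (10) holds for squared errors. Its right side is $o(T)$, while every squared error of tree 1 is at least $\tau^2$. Again $c\ge1/\tau$ for every $\tau$.

## E A known trimming level

*Proof of Theorem 5.3(a).* For $2k+1$ rounds, the two trees predict $0$ and $1$, and the outcome is the endpoint farther from the forecast. Pad with zero rounds. Exactly one tree errs on each of the first $2k+1$ rounds, so some tree errs at most $k$ times and has trimmed loss zero. The forest has $2k+1$ errors of at least $1/2$. Hence $R_T(c,k)\ge(2k+1-ck)/2$. □

*Proof of Theorem 5.3(b).* We use phases of increasing scale. Matching the best tree at the end of one phase forces forecasts that are costly at the end of the next.

Choose $\beta\in(0,1/5)$ with $\frac32(1-5\beta)>c$, and let $N\ge1+1/\beta$. Put $\Lambda=\lfloor3k/2\rfloor$ and $s_n=\frac12\beta^{2(N-n)}$ for $0\le n\le N$. Assume $\tau$ is small enough that $N\Lambda\le T$.

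Phase $n\in[N]$ has $\Lambda$ independent rounds. Its outcome is $0$ with probability $1/3$, and is otherwise uniform on $[s_n,(1+\beta)s_n]$. Trees $i>n$ predict $s_n$ and the others predict $0$. *Stream $n$* consists of phases $1,\dots,n$ followed by zero rounds.

Let $q_n$ be the expected fraction of rounds in phase $n$ with $|\widehat y_t|\le s_{n-1}$. It is the same in all streams that contain this phase. For a fixed forecast $x$ in phase $n$, put $I=\mathbf 1\{|x|\le s_{n-1}\}$. Then

$$\begin{aligned}\mathbb E\min\{|x-y|,s_n\}&\ge s_n\big(\tfrac{1+I}3-\beta\big),\\ \mathbb E\min\{|x-y|,s_{n-1}\}&\ge s_{n-1}\big(1-\tfrac I3-2\beta\big).\end{aligned}\tag{11}$$

To see the first bound when $I=0$, note that the capped distances from $x$ to $0$ and to any nonzero outcome sum to at least $s_n$. When $I=1$, every nonzero outcome is at distance at least $(1-\beta^2)s_n$. For the second bound,

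$$\mathbb P(|x-y|<s_{n-1})\le\frac I3+\frac{2s_{n-1}}{\beta s_n}=\frac I3+2\beta.$$

Since $q_N-q_1\le1$, some $n\ge2$ has $q_n-q_{n-1}\le\beta$. Use stream $n$ and put $\theta=s_{n-1}$. Apply the first bound in (11) to phase $n-1$ and the second to phase $n$. Lemma A.1(a) gives

$$\mathbb E\operatorname{Trim}_{ck}(\widehat l\,)\ge\Lambda\theta\big(\tfrac43-4\beta\big)-ck\theta.$$

Tree $n$ has mean error $s_j(1+\beta)/3$ in phase $j<n$. These phases contribute at most $\Lambda\theta/(3(1-\beta))\le\Lambda\theta(1/3+\beta)$. In phase $n$, its number of nonzero errors is binomial, with mean and variance at most $k$. After discarding up to $k$ of them, at most $\sqrt k$ remain in expectation, each of size at most one. Therefore

$$R_T(c,k)\ge\theta\big((1-5\beta)\Lambda-ck\big)-\sqrt k=\Omega(k),$$

because $\theta\ge s_1$, which does not depend on $k$. □

*Proof of Theorem 5.3(c).* **Lower bound.** Choose $\beta\le1/2$ such that $1/\beta$ is an integer and $N/(1+N\beta)>c+4\beta$. Put $\Lambda=k/\beta$ and $s_n=\beta^{2(N-n)}$, and assume $N\Lambda\le T$.

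All outcomes are zero. Phase $n$ has $\Lambda$ rounds, in which trees $i<n$ predict $1$ and trees $i>n$ predict $s_n$. Tree $n$ independently predicts $1$ with probability $\beta$ and $0$ otherwise. As before, stream $n$ consists of phases $1,\dots,n$ followed by zero rounds. On this stream,

$$\mathbb E\operatorname{Trim}_k(l_n)\le\Lambda\sum_{j<n}s_j+\sqrt k\le2\beta ks_n+\sqrt k.$$

Write $R=R_T(c,k)\ge0$ and apply Lemma A.1(a) with $\theta=s_n/2$. For every $n$, the expected number of forest errors of size at least $s_n/2$ in phases $1,\dots,n$ is at most

$$\nu=ck+4\beta k+2(R+\sqrt k)/s_1.$$

Call a round of phase $n$ *cautious* if the trees $i>n$ receive weight at least $1/2$. Its error is at least $s_n/2$, so the phase has at most $\nu$ cautious rounds in expectation.

On any other round of the phase, the error exceeds $1/2$ whenever tree $n$ predicts $1$. This event has probability $\beta$ and is independent of the weights. Stream $N$ therefore has at least $N\beta(\Lambda-\nu)$ errors of size at least $s_N/2=1/2$ in expectation. Hence $\nu\ge Nk-N\beta\nu$, that is, $\nu\ge Nk/(1+N\beta)$. The choice of $\beta$ gives $R=\Omega(k)$.

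**Upper bound.** Give tree $i$ the surrogate loss

$$g_{t,i}=\operatorname{Trim}_k(l_{1,i},\dots,l_{t,i})-\operatorname{Trim}_k(l_{1,i},\dots,l_{t-1,i}).$$

By (6), $g_{t,i}$ is the measure of the levels $v\in[0,l_{t,i})$ that tree $i$ has already exceeded at least $k$ times. In particular, $g_{t,i}\in[0,1]$.

Draw $i_t$ by Hedge on these losses and predict $p_{t,i_t}$. For each $v$, at most $Nk$ rounds have $l_{t,i_t}>v$ while the selected tree has exceeded $v$ fewer than $k$ times before. Integrating over $v$ in (6) gives

$$\operatorname{Trim}_{Nk}(\widehat l\,)\le\sum_tg_{t,i_t}.$$

With rate $\sqrt{8\ln N/T}$, Hedge has expected regret at most $\sqrt{(T/2)\ln N}$ on losses in $[0,1]$ [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2]. Since $\sum_tg_{t,i}=\operatorname{Trim}_k(l_i)$, the claim follows. □

## F Dependence on the scale

*Proof of Proposition 5.4.* We run a binary search over scales, as in the mistake lower bound for thresholds [Littlestone, 1988]. Start with $(a,b)=(0,2^n)$. On each of the first $n$ rounds, put $j=(a+b)/2$. Tree 1 predicts $0$ and tree 2 predicts $Q^j$.

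- If $\widehat y_t\le Q^j/2$, set $y_t=Q^j$ and $a\leftarrow j$.
- Otherwise, set $y_t=0$ and $b\leftarrow j$.

Pad with zero rounds. At the end, $b=a+1$. On each of the $n$ rounds, the forest has error at least $Q^j/2$, with $j\ge1$. Let $n'$ count the rounds of the second kind.

Tree 1 errs only on rounds of the first kind, whose exponents are distinct and at most $a$. Its total loss is at most $L=2Q^a\in[1,Q^{2^n}]$. On each round of the second kind, the forest's error is at least $Q^{a+1}/2>\rho L$. The guarantee with $k=0$ forces $n'\le r$.

Tree 2 errs only on rounds of the second kind, so $\operatorname{Trim}_{n'}(l_2)=0$. The forest has $n$ errors of at least $Q/2>\rho$. The guarantee with $k=n'$ and $L=1$ forces $n\le cn'+r\le(c+1)r$. □
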